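\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\clip}{clip}
\setlist{itemsep=1pt,topsep=3pt}

\title{Instance-Adaptive and Log-Free Contextual Pricing\\ under Agnostic Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For contextual pricing with linear valuations and an unknown, possibly discontinuous noise distribution, \citet{xw26} obtained $\tO(T^{2/3})$ regret under bounded noise and well-conditioned i.i.d.\ contexts. We give one polynomial-time algorithm that improves this bound in two ways. First, its regret adapts to the number of near-optimal demand levels. For example, it is $\tO(d\sqrt{kT})$ in dimension $d$ when the noise takes an unknown number $k$ of values. We prove a lower bound that matches the adaptive bound, up to logarithms in fixed dimension, for every value of this complexity measure. Second, its worst-case regret is $O(T^{2/3})+\tO(d^{10/13}T^{8/13})$, with no logarithm and no dimension factor in the leading term. The minimax regret in any fixed dimension is therefore exactly $\Theta(T^{2/3})$. Both guarantees allow arbitrary context sequences and unbounded valuations, and neither needs a price buffer.
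\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who posts a price learns a single bit about the buyer: whether that price was acceptable. When products and buyers change from round to round, these bits must be pooled across different situations. The usual way to pool them is to model the valuation as a linear function of observed features plus noise.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{\textbf{Pricing protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item The seller sees features $x_t\in\R^d$. The valuation $y_t=\langle x_t,\theta^\star\rangle+\xi_t$ stays hidden.
\item The seller chooses a price $p_t\ge0$.
\item The seller learns $o_t=\Ind\{p_t\le y_t\}$ and earns $p_to_t$.
\end{enumerate}}}
\medskip

If the law of $\xi_t$ is unrestricted, demand can jump, and a tiny error in $\theta^\star$ can lose a constant fraction of the revenue. \citet{xw26} showed that regret $\tO(T^{2/3})$ is still attainable when the noise is bounded and the contexts are i.i.d.\ with a well-conditioned covariance. The exponent matches the lower bound of \citet{kl03}.

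Two questions remain. The first concerns easy instances. The algorithm of Xu and Wang posts uniformly random prices for $T^{2/3}$ rounds, so it pays order $T^{2/3}$ even if the noise takes only two values. Without contexts, such instances allow regret $\tO(\sqrt T)$. Can an efficient contextual algorithm profit from atoms in the same way? The second concerns the worst case. The upper and lower bounds differ by logarithms, and by a factor that grows with the dimension and the condition number. Is any part of this gap real?

\paragraph{Main contribution.}
We answer both questions with one algorithm, \emph{Quantile-Tree Pricing}. Let $N(\delta)$ be the number of intervals of length $\delta$ needed to cover the purchase probabilities of all $\delta$-optimal prices. Without knowing $N$, the algorithm achieves both
\[
R_T=\tO\Bigl(\sup_{0<\delta\le1}\min\{\delta T,\ d^2N(\delta)/\delta\}\Bigr)
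\qquad\text{and}\qquad
R_T\le CT^{2/3}+\tO\bigl(d^{10/13}T^{8/13}\bigr),
\]
where $C$ is universal (Theorem~\ref{thm:main}). The first bound yields every exponent between $1/2$ and $2/3$. For fixed $d$, Theorem~\ref{thm:lower} shows that it is the minimax rate, up to logarithms, of the class defined by any given $N$. The second bound matches the non-contextual lower bound up to a universal constant whenever $d\le T^{1/15}/\operatorname{polylog}T$. To our knowledge, no log-free $T^{2/3}$ bound was known in this model, even for Lipschitz noise.

\paragraph{Scope of agnosticism.}
We assume that valuations are nonnegative and that an upper bound on the optimal price is known. The noise need not be bounded, centered or even integrable. The contexts may be any bounded sequence independent of the noise.

\paragraph{Algorithmic idea.}
We search over purchase probabilities. The price that sells with a given probability is an affine function of the context, so a small online regression can track it. These regressions sit at the nodes of a tree, which is refined optimistically. If the tree becomes expensive, the algorithm groups its nodes into a small number of cells, estimates one reference price accurately in each cell, and runs a bandit algorithm on offsets from that price.

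\paragraph{Technical contribution.}
Three observations drive the analysis. First, demand must fall at a definite rate to the right of an optimal price. This supplies the curvature that quantile regression normally obtains from a density assumption, at exactly the quantiles that matter. Second, the optimal revenue is convex in $\langle x,\theta^\star\rangle$. Hence $O(\Delta^{-1/2})$ reference prices suffice to learn the linear component at a cost of $O(\Delta)$ per round, and the dimension moves into a lower-order term. Third, a demand estimate that only moves downward can absorb the drift caused by jumps without a union bound over the price grid.

\begin{table}[t]
\centering\small
\caption{Regret bounds for linear valuations and unknown noise. A dagger means that dependence on $d$ is suppressed. The last two rows are attained by the same algorithm.}\label{tab}
\begin{tabular}{lllll}
\toprule
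Noise & Contexts & Regret & Poly.\ time & Reference\\
\midrule
Bounded, Lipschitz & adaptive & $\tO((dT)^{2/3})$ & yes & \citet{tullii}\\
Bounded, Lipschitz & i.i.d. & $\tO(d^{1/3}T^{2/3})$ & yes & \citet{gyz}\\
Bounded & adversarial & $\tO(T^{3/4})^\dagger$ & no & \citet{xw22}\\
Bounded & i.i.d., full rank & $\tO(T^{2/3})^\dagger$ & yes & \citet{xw26}\\
$k$ values & adaptive & $\tO(k\sqrt{dT})$ & no & \citet{lyk}\\
\midrule
$k$ values & arbitrary & $\tO(d\sqrt{kT})$ & yes & Corollary~\ref{cor}\\
Agnostic & arbitrary & $CT^{2/3}+o(T^{2/3})^\dagger$ & yes & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones, which Section~\ref{sec:related} discusses. Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:main} states the results and the main lemmas, and Section~\ref{sec:disc} discusses their limits. Appendix~\ref{app} contains all proofs.

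\section{Related Work}\label{sec:related}

\paragraph{Contextual pricing with regular noise.}
\citet{fgy} estimate $\theta^\star$ from uniformly random prices. For Lipschitz noise, \citet{tullii} post such prices only when the current context is poorly covered, and they share demand observations across contexts. We use both of these principles. \citet{gyz} improve the dimension factor for i.i.d.\ contexts. Exponents below $2/3$ are known under higher-order smoothness, with or without further conditions on the revenue or the contexts \citep{chai,orbit,gzmz}. Smoothness excludes atoms, whereas atoms are the main source of our faster rates.

\paragraph{Agnostic contextual pricing.}
\citet{xw22} obtained $\tO(T^{3/4})$ with exponential weights over a discretized policy class. The work closest to ours is \citet{xw26}, whose theorem we strengthen. Our final grid uses two of their ideas: a probe's purchase probability lies between neighboring values of the demand curve, and the resulting jump costs telescope. We replace their uniform exploration and their redirect rule.

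\paragraph{Instance-dependent pricing.}
Without contexts, finitely supported valuations were studied by \citet{ccp}, and the rate $\tO(\sqrt{kT})$ is attained by \citet{bac25} and \citet{lyk}; see also \citet{bac26}. \citet{lyk} also obtain $\tO(k\sqrt{dT})$, by a computationally inefficient method, for $k$ buyer types with different parameter vectors. Up to normalization, that model includes $k$-valued additive noise. Our bound for this case has the optimal dependence on $k$ and is efficient, but has a worse dependence on $d$. Covering numbers of near-optimal actions come from zooming and optimistic tree search \citep{ksu,hoo}, which \citet{ps} apply to non-contextual pricing.

\paragraph{Borrowed techniques.}
Viewing revenue as a function of the sale probability is classical \citep{br}. Our regressions are online Newton steps \citep{ons}, with confidence sets in the manner of \citet{aps} and \citet{onebit}. Their control of the average sale frequency resembles the quantile tracking of \citet{gc}. Discarding a learner that violates its own guarantee is a device from model selection \citep{pac}. Our grid estimate starts as a variant of the MOSS index \citep{moss}. The count of cells is an online version of the approximation of a convex curve by $O(\Delta^{-1/2})$ segments \citep{dudley}.

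\paragraph{Lower bounds.}
The $\Omega(T^{2/3})$ bound is due to \citet{kl03}, and \citet{ccp} prove $\Omega(\sqrt{kT})$ for $k\ge3$ values and $T\ge k^3$. Theorem~\ref{thm:lower} adapts their equal-revenue construction so that it respects a prescribed covering number at every scale.

\section{Problem Setup}\label{sec:setup}

The noises $\xi_t$ are i.i.d.\ with unknown survival function $S(w)=\Pp(\xi_t\ge w)$. Put $u_t=\langle x_t,\theta^\star\rangle$. A price $p$ has \emph{residual} $p-u_t$ and \emph{demand} $S(p-u_t)$. Define
\[
V_t^\star=\sup_{p\ge0}pS(p-u_t),\qquad s_t=S(p_t-u_t),\qquad r_t=V_t^\star-p_ts_t,\qquad R_T=\E\sum_{t=1}^Tr_t .
\]
Note that $(u_t+w)S(w)\le V_t^\star$ for every real $w$.

\subsection{Assumptions}

\begin{assumption}[Exogenous bounded contexts]\label{a1}
The context sequence is independent of the noise sequence and of the seller's randomization. There are known bounds $\|x_t\|_2\le B_x$ and $\|\theta^\star\|_2\le B_\theta$.
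\end{assumption}

\begin{assumption}[Bounded optimal price]\label{a2}
In every round, $y_t\ge0$ almost surely, and $V_t^\star$ is attained at a price $p_t^\star\in[0,B]$, where $B$ is known.
\end{assumption}

We condition on the contexts and treat them as a fixed sequence.

\paragraph{Scope of the assumptions.}
Both conditions follow from Assumption~1 of \citet{xw26}. Their Assumptions~2 (stochastic full-rank contexts) and~3 (price buffer) are not needed.

Our algorithm may name a negative price. The seller then posts $0$ and records a sale. If, as in \citet{xw26}, valuations and posted prices are confined to $[0,B]$, a named price above $B$ is executed by posting $B$ and recording no sale. In both cases the recorded bit is that of the named price, and the revenue is nonnegative and at least that of the named price. Our upper bounds therefore apply to their model. In the analysis, $p_t$, $s_t$ and $o_t$ refer to the named price, and a round with a negative named price has $r_t=V_t^\star$.

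\subsection{Notation}

Rescale so that $B=1$, $\|x_t\|_2\le1$ and $\|\theta^\star\|_2\le D:=\max\{1,B_xB_\theta/B\}$. Regret in the original units is $B$ times larger. Assume $T\ge2$ and put $L=\log(2DT)$. Write $w_t^\star=p_t^\star-u_t$ and $q_t^\star=S(w_t^\star)$. The letter $C$ denotes universal constants, and $\tO$ hides only universal constants and powers of $L$.

The set of $\delta$-optimal demand levels is
\[
\mathcal Q(\delta)=\bigl\{S(p-u_t):\ t\le T,\ p\ge0,\ pS(p-u_t)\ge V_t^\star-\delta\bigr\}.
\]
The \emph{profile} $N(\delta)$ of an instance is the least number of closed intervals of length $\delta$ that cover $\mathcal Q(\delta)$. Since $\mathcal Q(\delta)\subseteq[0,1]$ grows with $\delta$,
\begin{equation}\label{eq:profile}
1\le N(\delta)\le\lceil1/\delta\rceil,\qquad \delta N(\delta)\le2\delta'N(\delta')\quad\text{for }\delta\le\delta'.
\end{equation}
For any function $N\ge1$, put
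\[
\Psi_T(N)=\sup_{0<\delta\le1}\min\{\delta T,\ N(\delta)/\delta\}.
\]

\section{Algorithm}\label{sec:alg}

Quantile-Tree Pricing (Algorithm~\ref{alg}) has two stages. Stage~1 uses only a tree of demand levels. Stage~2 starts if the tree becomes expensive, and it replaces the deep part of the tree by price grids. The parameters are
\[
\ell=(d+1)\log(1+128D^2T^3),\qquad \beta^2=1+4\ell+3\log T,\qquad \Lambda=L\beta^4\le Cd^2L^3,
\]
\[
\eps=\max\bigl\{T^{-1/3},(\Lambda/T)^{5/13}\bigr\},\qquad n_0=\lceil\eps^{-2}\rceil .
\]
Let $\Delta$ be the power of two in $[\eps^{4/5},2\eps^{4/5})$, and let $K$ be a sufficiently large universal power of two.

\paragraph{The tree.}
A \emph{class} is a pair $(P,Q)$ with $P,Q\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. A node $v=(P,Q,h,q)$ consists of a class, a \emph{window} $h$ and a demand level $q$. Put
\[
\gamma=\gamma_v=\frac{Q}{128}\min\{1,h/P\},\qquad \Delta_v=P\gamma .
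\]
The node represents the guess that $p_t^\star\in(P/2,P]$ and $q_t^\star\in(q-\gamma,q]$. We call $\Delta_v$ its \emph{resolution}.

Let $h_0$ be the power of two in $[D,2D)$. Each class has $64$ roots with window $h_0$, whose demand intervals partition $(Q/2,Q]$. Children have the same class as their parent and window $h/2$. If $h>P$, there is one child, with level $q$. Otherwise there are two, with levels $q$ and $q-\gamma/2$. Thus $h$, $\gamma$ and $\Delta_v$ are powers of two, and $q$ is a multiple of $\gamma$.

\paragraph{Trackers.}
Each node has a regression, its \emph{tracker}. It uses $\tau=q-3\gamma$ and $\mu=\gamma/(24h)$, and starts from $a=0\in\R^{d+1}$ and $A=(8D)^{-2}I_{d+1}$. It receives $\phi=(x_t,1)$ and a rough price $H$, called a \emph{hint}. Its \emph{reading} and \emph{width} are
\[
Z=\clip_{[H-6h,H+6h]}\langle\phi,a\rangle\qquad\text{and}\qquad\beta\|\phi\|_{A^{-1}} .
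\]
To \emph{play} the tracker is to do the following.
\begin{enumerate}
\item Project $a$ in the norm $\|\cdot\|_A$ onto $\{a':|\langle\phi,a'\rangle-H|\le6h\}$. Explicitly, add $(Z-\langle\phi,a\rangle)A^{-1}\phi/\|\phi\|^2_{A^{-1}}$ to $a$.
\item Post $p_t\sim\mathrm{Unif}[Z,Z+h]$ and observe $o_t$.
\item Set $A\gets A+\mu^2\phi\phi^\top$, and then $a\gets a-2\mu(\tau-o_t)A^{-1}\phi$.
\end{enumerate}
After $n$ plays with outcomes $o_1,\dots,o_n$, the tracker and its node are \emph{mature} if $n\ge\beta^2/\gamma^2$. They are \emph{retired}, and never used again, as soon as
\begin{equation}\label{eq:retire}
\textstyle\sum_{i\le n}(\tau-o_i)>\gamma n+6\beta^2/\gamma .
\end{equation}

\paragraph{Optimistic search.}
In each round we build a list of nodes with hints, starting from all roots with hint $0$. A node is admitted only if it is not retired and $[H-4h,H+4h]$ meets $(P/2,P]$. Its score is
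\begin{equation}\label{eq:score}
U=q\bar p+\Delta_v,\qquad \bar p=\min\{P,H+4h\}.
\end{equation}
Admission implies $\bar p\in(P/2,P]$ and $|\bar p-H|\le4h$.

The search repeats the following step. If no listed score exceeds $1/T$, it returns nothing. Otherwise it takes a node of largest score. If that node is mature and has width at most $h$, it is \emph{expanded}: it is replaced by its children, which receive its reading as their hint. If not, the search returns that node.

\paragraph{Cells and gauges.}
A Stage~2 round is a \emph{hand-over round} if the returned node has $\Delta_v\le\Delta/K$ and $PQ\ge K^4\Delta$. The nodes of resolution $\Delta$ expanded in such a round are its \emph{candidates}. A candidate with class $(P,Q)$, level $q$ and score $U$ activates, for that round, the \emph{cell} $c=(P,Q,I,J)$, where
\[
\omega=\sqrt{\Delta/(PQ)},\qquad I=\lfloor q/(\omega Q)\rfloor,\qquad J=\lfloor U/(\omega PQ)\rfloor .
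\]
The grid spacing of this cell is $\rho=\eps/Q$.

The first candidate ever to activate a cell is its \emph{reference}. The cell then receives a \emph{gauge}: fresh trackers for the path from the root to the ancestor $\log_2K$ generations above the reference. Hints are passed down this path as in the tree. Each tracker must have width at most its own window, and the last must have width at most $\rho$. The pass stops at the first tracker that fails its test. If none fails, the gauge is \emph{ready}, and $Z_{t,c}$ denotes its last reading.

\paragraph{Grid arms.}
A cell has one arm for each integer $j$ with $|j|\rho\le K\omega P$. The price of arm $j$ is $Z_{t,c}+j\rho$. Each arm keeps a demand estimate, which starts at $m_1=(I+1)\omega Q$. After the arm's own outcomes $o_1,\dots,o_n$, the estimate becomes
\begin{equation}\label{eq:ratchet}
m_{n+1}=\begin{cases}
\min\bigl\{m_n,\ \frac1n\sum_{i\le n}o_i+b(n)\bigr\},&n<n_0,\\[3pt]
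\min\bigl\{m_n,\ m_{n_0}-\frac1{n_0}\sum_{i=n_0}^n(m_i-\eps-o_i)\bigr\},&n\ge n_0,
\end{cases}
\qquad b(n)=\frac{n_0^{1/4}}{n^{3/4}} .
\end{equation}
The arm is \emph{eligible} while its estimate is at least $f=(I-2)\omega Q$.

\begin{algorithm}[ht]
\caption{Quantile-Tree Pricing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,d,D$. Start in Stage 1 with $\Gamma\gets0$.
\For{$t=1,\dots,T$}
\State Observe $x_t$ and run the optimistic search.
\If{no node is returned}
\State Post $0$.
\ElsIf{this is not a hand-over round}\Comment{tree play}
\State Play the tracker of the returned node $v$, and set $\Gamma\gets\Gamma+\Delta_v$.
\State If $\Gamma>\eps T$, move to Stage 2 permanently.
\ElsIf{the gauge of some active cell is not ready}\Comment{gauge play}
\State Play the first failing tracker of one such gauge.
\Else\Comment{grid round}
\State Among eligible arms of active cells, maximize price times demand estimate.
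\State Post that arm's price and update it by \eqref{eq:ratchet}. If no arm is eligible, post $0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If a gauge needs an ancestor that does not exist or a tracker that is retired, the algorithm posts $0$. Neither happens on the good event of the analysis.

\subsection{Mechanics of the Algorithm}

\paragraph{Nodes in flat regions.}
Where demand is flat, a tracker may become confident about a wrong price. Such a node is not optimal, and rule \eqref{eq:retire} limits what it can cost. A node of small window that survives to maturity has exhibited a near-optimal price with about the promised demand. The tree therefore grows only near the sets $\mathcal Q(\delta)$.

\paragraph{The stage switch.}
The observable counter $\Gamma$ bounds the regret of the tree up to a constant. On easy instances it never exceeds $\eps T$, and Stage~2 never starts.

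\paragraph{Separation of the grids.}
Grid outcomes are never given to a tracker. Given the trackers' history, the arm that approximates the optimal price in a round is thus fixed. Its error can then be bounded in expectation, which is what removes the logarithm.

\section{Regret Analysis}\label{sec:main}

\begin{theorem}[Cumulative regret]\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, on an instance with profile $N$, Algorithm~\ref{alg} satisfies both
\begin{align}
R_T&\le CL\,\Psi_T(d^2L^3N),\label{eq:adaptive}\\
R_T&\le CT^{2/3}+C(d^2L^3)^{5/13}\,T^{8/13}.\label{eq:worst}
\end{align}
In particular, $R_T\le CT^{2/3}$ whenever $d^2L^3\le T^{2/15}$.
\end{theorem}

\begin{corollary}[Faster rates]\label{cor}
The same algorithm has the following guarantees, for all $M\ge1$ and $\nu\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $N(\delta)\le M\delta^{-\nu}$ on $(0,1]$, then $R_T=\tO\bigl((d^2M)^{\frac1{2+\nu}}T^{\frac{1+\nu}{2+\nu}}\bigr)$.
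\item If the noise takes $k$ values, then $R_T=\tO(d\sqrt{kT})$, whatever their masses and spacing.
\item Suppose $V_t^\star\ge\kappa>0$ for all $t$, and the support of the noise is covered by $M\delta^{-\nu}$ intervals of length $\delta$ for all $\delta\le1$. Then the bound in (i) holds with $M/\kappa$ in place of $M$.
\end{enumerate}
\end{corollary}

The $\sqrt T$ rate does not require discrete noise. By (i) with $\nu=0$, it is enough that all $\delta$-optimal prices have demand within $O(\delta)$ of finitely many levels.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $N$ be an integer-valued function on $(0,1]$ that satisfies \eqref{eq:profile}, such as the profile of any instance. For every $T$ and every algorithm, there is an instance with a constant context, valuations in $[0.35,0.6]$ and profile at most $51N$ on which $R_T\ge\Psi_T(N)/C$.
\end{theorem}

We have $\Psi_T(MN)\le M\Psi_T(N)$ for $M\ge1$. So in fixed dimension, the minimax regret over instances with profile at most $51N$ is $\Psi_T(N)$ up to logarithms. The choice $N(\delta)=\lceil\delta^{-\nu}\rceil$ shows that the exponents of $T$ in Corollary~\ref{cor}(i) are optimal. The case $\nu=1$, together with \eqref{eq:worst}, gives the exact rate $\Theta(T^{2/3})$.

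\paragraph{Proof architecture.}
We first show that trackers are accurate wherever demand is steep. This gives optimism, a cost bound for each node, and a count of the nodes, which together control the tree. For Stage~2, we show that deep scores are also nearly attained, deduce that there are few cells, and analyze the grid estimates. Appendix~\ref{app:good} defines a good event $\cE$ with $\Pp(\cE)\ge1-2T^{-2}$ that concerns only the trackers.

\paragraph{Key lemmas.}
A residual $w$ \emph{fits} the node $(P,Q,h,q)$ if
\begin{equation}\label{eq:fit}
|w|\le3D,\qquad S(w)\ge q-2\gamma,\qquad S(w+r)\le(q+2\gamma)\frac{2P}{2P+r}\quad\text{for all }r\ge0 .
\end{equation}
The intervals $[q-2\gamma,q+2\gamma]$ are nested along the tree, so a residual that fits a node fits all its ancestors. The first lemma holds because, at such a node, demand averaged over the window crosses $\tau$ with slope at least $\mu$.

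\begin{lemma}[Tracking]\label{lem:track}
Suppose $w$ fits $v$. There is $w_v^\circ\in[w-h,w]$, depending only on $v$ and $S$, such that on $\cE$ every tracker for $v$, in the tree or in a gauge, has these properties.
\begin{enumerate}[label=(\roman*)]
\item Each hint it receives satisfies $|H-u_t-w|\le4h$.
\item For each reading, $|Z-u_t-w_v^\circ|$ is at most the width.
\item It is never retired.
\end{enumerate}
Moreover, for $0<\rho\le h$, any tracker of any node is played at most $288\beta^4h^2/(\gamma\rho)^2$ times with width greater than $\rho$.
\end{lemma}

If $V_t^\star>1/T$, the nodes with $p_t^\star\in(P/2,P]$ and $q_t^\star\in(q-\gamma,q]$ form a path from a root, the \emph{optimal path}. The residual $w_t^\star$ fits all of them, which gives the next lemma.

\begin{lemma}[Optimism]\label{lem:opt}
On $\cE$, if $V_t^\star>1/T$, then throughout the search the list contains a node $v^\star$ of the optimal path with score at least $V_t^\star+\Delta_{v^\star}$. Hence, in every round, each expanded or returned node has $U\ge V_t^\star$, and $r_t\le1/T$ if nothing is returned.
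\end{lemma}

Call a node \emph{fine} if $h\le P/256$. Call a play with hint $H$ \emph{justified} if some $\bar p\in[P/3,3P/2]$ satisfies $|\bar p-H|\le4h$ and $V_t^\star\le q\bar p+\Delta_v$. By Lemma~\ref{lem:opt}, all tree plays are justified on $\cE$. The next lemma uses the retirement rule and does not require any residual to fit the node.

\begin{lemma}[Cost of a tracker]\label{lem:cost}
On $\cE$, suppose the first $n$ plays of a tracker for $v$ are justified. Their regret is at most $C\Delta_vn$ if $v$ is not fine, and at most $C(\Delta_vn+P\beta^2/\gamma)$ if it is. If $v$ is fine and $n\ge\beta^2/\gamma^2$, then one of these plays satisfies
\begin{equation}\label{eq:witness}
p_t\in[P/4,2P],\qquad|s_t-q|\le C_1\gamma,\qquad V_t^\star\le p_t(q+C_1\gamma),
\end{equation}
where $C_1\ge1$ is universal.
\end{lemma}

Property \eqref{eq:witness} ties mature nodes to near-optimal demand levels, so the profile counts them.

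\begin{lemma}[Cumulative tree regret]\label{lem:tree}
Let $\Gamma$ be the final value of the counter, and let $\Gamma(\delta)$ be the contribution of nodes of resolution $\delta$. On $\cE$, the regret of all tree plays is at most $C\Gamma$. Moreover, $\Gamma(\delta)\le C\Lambda/\delta^2$ and $\Gamma\le CL\Psi_T(\Lambda N)$.
\end{lemma}

The residual of the play in \eqref{eq:witness} also fits an ancestor a constant number of generations up. This bounds scores from above.

\begin{lemma}[Deep scores are nearly attained]\label{lem:sound}
Let $C_0$ be the least power of two that is at least $\max\{256,C_1\}$. On $\cE$, every mature tree node $v$ with $h\le P/C_0$ has a residual $w_v$ that satisfies $|S(w_v)-q|\le C_1\gamma$ and fits all ancestors of window at least $C_0h$. Whenever $v$ or one of its children is listed with hint $H$ and score $U$,
\[
|H-u_t-w_v|\le Ch,\qquad U\le(u_t+w_v)S(w_v)+C\Delta_v\le V_t^\star+C\Delta_v .
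\]
\end{lemma}

The optimal demand and the optimal revenue both increase with $u_t$. The active cells of a class therefore lie near a monotone staircase in the $(I,J)$ plane. Within one cell, reusing the reference loses only the product of a price error $O(\omega P)$ and a demand error $O(\omega Q)$, which is $O(\Delta)$.

\begin{lemma}[Cells]\label{lem:cells}
For a sufficiently large universal $K$, the following hold on $\cE$.
\begin{enumerate}[label=(\roman*)]
\item In each class, at most $C/\omega$ cells are ever active, and these have $\omega\le4/K^2$.
\item Each gauge is well defined, ends at resolution $K\Delta$, has no retired tracker, and makes only justified plays.
\item Each cell has a number $w_c^\circ$ such that $|Z_{t,c}-u_t-w_c^\circ|\le\rho$ in all grid rounds in which it is active. In these rounds, its arm prices lie in $[P/4,2P]$.
\item In each grid round, some active cell satisfies $|w_t^\star-w_c^\circ|\le K\omega P/2$ and $(I-1)\omega Q\le q_t^\star\le\min\{Q,(I+1)\omega Q\}$.
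\end{enumerate}
\end{lemma}

Near a jump, the purchase probability of an arm can drift as the gauge error changes. In the second line of \eqref{eq:ratchet}, any accumulated shortfall in sales forces the estimate down. The cost of drift is therefore controlled by the total descent of the estimate.

\begin{lemma}[Monotone demand estimates]\label{lem:ratchet}
Let $\eps\le1$ and $0\le f\le m_1\le2$. Suppose an arm is updated by \eqref{eq:ratchet}, is played only while eligible, and has conditional purchase probabilities in a fixed interval $[\underline s,\bar s]\subseteq[0,1]$. There is a random $W\ge0$ with $\E W^2\le C\eps^2$ such that all its estimates are at least $\min\{m_1,\underline s\}-W$. If $n\le T$ is its number of plays, then
\[
\E\sum_{i\le n}(m_i-o_i)\le\frac C\eps+n_0\alpha+\eps\,\E n,\qquad\alpha=\clip_{[f,m_1]}\bar s-\clip_{[f,m_1]}\underline s .
\]
\end{lemma}

\begin{lemma}[Cumulative regret with Stage 2]\label{lem:two}
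We have $\E\bigl[\Ind_\cE\sum_tr_t\bigr]\le C\eps T$.
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
If Stage~2 never starts, Lemma~\ref{lem:tree} gives both bounds. Otherwise, apart from terms of order $\eps T$, the upper part of the tree costs $\Lambda/\Delta^2$, the gauges cost $\Lambda\sqrt\Delta/\eps^2$, and the grids cost $1/\eps^2$. Our choice of $\Delta$ makes the first two costs of order $\Lambda\eps^{-8/5}$. Only the grids contribute at order $\eps^{-2}$, and their cost does not involve $\Lambda$. Appendix~\ref{app:main} completes the argument.

\section{Discussion and Conclusion}\label{sec:disc}

\paragraph{Limitations and extensions.}
We do not claim that the powers of $d$ and $L$ in \eqref{eq:adaptive}, or the second term of \eqref{eq:worst}, are optimal. For large $d$, the bounds of \citet{gyz} and \citet{lyk} can be smaller in their respective settings. Theorem~\ref{thm:lower} concerns classes of instances and does not assert optimality on each single instance. The grid analysis uses the independence of the contexts from the noise, so we do not prove \eqref{eq:worst} for contexts that react to past sales. The universal constants are large, and we report no experiments.

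\paragraph{Computation.}
There are $\tO(T^{1/3})$ nodes with $\gamma\ge T^{-1/3}$. At most $T^{1/3}$ other nodes can mature, since each needs $T^{2/3}$ plays. A round thus examines $\tO(T^{1/3})$ trackers, including those in gauges, at a cost of $O(d^2)$ each with rank-one updates of $A^{-1}$. Each cell has $O(1/\eps)$ arms, and on $\cE$ there are $O(1/\eps)$ arms in total by Lemma~\ref{lem:cells}(i). The number of arithmetic operations is always polynomial, and it is $\tO(d^2T^{4/3})$ in expectation.

\paragraph{Conclusion.}
In fixed dimension, an unknown linear shift of the valuations does not change the order of the regret. This holds up to logarithms for every profile of near-optimal demand levels. In the worst case, for long horizons, it holds up to a universal constant.

\appendix
\section{Proofs for the Quantile-Tree Analysis}\label{app}

\subsection{Smoothed demand and the good event}\label{app:good}

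For a node $v$, let $G(z)=\frac1h\int_0^hS(z+r)\,dr$. This function is nonincreasing and Lipschitz. A play with reading $Z$ sells with probability $G(Z-u_t)$.

Suppose $w$ fits $v$, and put $m=\min\{1,h/P\}$. Then
\[
1-\frac1h\int_0^h\frac{2P}{2P+r}\,dr\ \ge\ \int_0^1\frac{mr}{2+mr}\,dr\ \ge\ \frac m6 .
\]
Since $q>Q/2$ and $Qm=128\gamma$, condition \eqref{eq:fit} gives
\[
G(w)\le q+2\gamma-Qm/12\le\tau-\gamma,\qquad G(w-h)\ge S(w)\ge\tau+\gamma .
\]
So $\{z:|G(z)-\tau|\le\gamma/2\}$ is an interval inside $(w-h,w)$. Almost everywhere on it,
\[
-G'(z)=\frac{S(z)-S(z+h)}h\ge\frac{S(w)-G(z)}h\ge\frac\gamma{2h}.
\]
Hence $G=\tau$ has a unique solution $w_v^\circ$, it lies in $[w-h,w]$, and $|G(w_v^\circ+z)-\tau|\ge\frac\gamma2\min\{|z|/h,1\}$. In particular,
\begin{equation}\label{eq:slope}
z\bigl(\tau-G(w_v^\circ+z)\bigr)\ge\mu z^2\qquad\text{for }|z|\le12h .
\end{equation}
By uniqueness, $w_v^\circ$ does not depend on the fitting residual $w$.

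We use a standard consequence of Hoeffding's lemma and Ville's inequality. If $o_i\in\{0,1\}$ has conditional mean $\bar o_i$ and the $\lambda_i$ are predictable, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ville}
\sum_{i\le n}\lambda_i(o_i-\bar o_i)\le x+\frac18\sum_{i\le n}\lambda_i^2\qquad\text{for all }n .
\end{equation}

Index the plays of a tracker by $i$. Let $\cE$ be the event that, for every tracker and every $n$,
\begin{equation}\label{eq:E1}
\sum_{i\le n}(o_i-s_i)\le\gamma n+\beta^2/\gamma,
\end{equation}
and that, if some residual fits its node, then with $z_i=Z_i-u_i-w_v^\circ$,
\begin{equation}\label{eq:E2}
4\mu\sum_{i\le n}z_i\bigl(o_i-G(w_v^\circ+z_i)\bigr)\le2\mu^2\sum_{i\le n}z_i^2+3\log T .
\end{equation}
At most $T$ trackers are ever played. Number them in order of first play; the identity of each is known before its first outcome. For each, apply \eqref{eq:ville} with $x=3\log T$ twice. For \eqref{eq:E1}, take $\lambda_i=8\gamma$ and condition on the price. For \eqref{eq:E2}, take $\lambda_i=4\mu z_i$ and condition before the price is drawn. This gives $\Pp(\cE)\ge1-2T^{-2}$.

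\subsection{Proof of Lemma~\ref{lem:track}}

Let $A_i$ be the matrix after $i$ plays. Since $\mu\le T$ and $\|\phi\|_2^2\le2$, we have $\log(\det A_n/\det A_0)\le\ell$. The matrix determinant lemma gives
\begin{equation}\label{eq:det}
\frac{\det A_i}{\det A_{i-1}}=1+\mu^2\|\phi_i\|^2_{A_{i-1}^{-1}},\qquad
\sum_{i\le n}\mu^2\|\phi_i\|^2_{A_i^{-1}}=\sum_{i\le n}\Bigl(1-\frac{\det A_{i-1}}{\det A_i}\Bigr)\le\ell .
\end{equation}
As $\mu\rho/\beta\le1$, a play with width greater than $\rho$ raises the log-determinant by at least $\mu^2\rho^2/(2\beta^2)$. There are thus at most $2\beta^2\ell/(\mu\rho)^2\le288\beta^4h^2/(\gamma\rho)^2$ such plays. This proves the last claim.

We next show that (i) implies (ii) and (iii). For $\sigma\in\{0,h\}$, let $a^\sigma=(\theta^\star,w_v^\circ-\sigma)$. Then $\|a^\sigma\|_2\le D+3D+2h_0\le8D$, so $\|a^\sigma\|_{A_0}\le1$. By (i),
\[
\langle\phi,a^\sigma\rangle\in[u_t+w-2h,\,u_t+w]\subseteq[H-6h,H+6h].
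\]
The projection step therefore never increases $\|a-a^\sigma\|_A$. After the projection in play $i$, we have $\langle\phi_i,a-a^\sigma\rangle=z_i+\sigma$, and $|z_i|\le6h+4h+h$.

Put $g_i=\tau-o_i\in[-1,1]$, and let $a_i$ be the estimate after play $i$. Expanding the square gives
\[
\|a_i-a^\sigma\|_{A_i}^2\le\|a_{i-1}-a^\sigma\|^2_{A_{i-1}}+\mu^2(z_i+\sigma)^2-4\mu g_i(z_i+\sigma)+4\mu^2\|\phi_i\|^2_{A_i^{-1}} .
\]
By \eqref{eq:slope} and \eqref{eq:E2}, $4\mu\sum g_iz_i\ge2\mu^2\sum z_i^2-3\log T$. Sum over $i$, and use \eqref{eq:det} and $(z_i+\sigma)^2\le2z_i^2+2\sigma^2$. We obtain
\[
0\le\|a_n-a^\sigma\|^2_{A_n}\le\beta^2+2\mu^2\sigma^2n-4\mu\sigma\sum_{i\le n}g_i .
\]
For $\sigma=0$, Cauchy--Schwarz gives (ii), because clipping to an interval that contains $u_t+w_v^\circ$ cannot increase the error. For $\sigma=h$, we get $\sum_{i\le n}g_i\le6\beta^2/\gamma+\gamma n/48$, which gives (iii).

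Finally, we prove (i) by induction on the depth. At a root, $H=0$ and $|u_t+w|\le4D\le4h_0$. At any other node, the hint is a reading of the parent's tracker, whose window is $2h$ and whose width is at most $2h$. The residual $w$ fits the parent, so (i) and hence (ii) hold there. The hint is therefore within $2h+2h$ of $u_t+w$.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}

If $V_t^\star>1/T$, then $p_t^\star,q_t^\star\in(1/T,1]$, so the optimal path exists. For a node on it and $r\ge0$, optimality gives
\[
S(w_t^\star+r)\le q_t^\star\frac{p_t^\star}{p_t^\star+r}\le q\,\frac{2P}{2P+r}.
\]
Also $S(w_t^\star)>q-\gamma$ and $|w_t^\star|\le1+D$. So $w_t^\star$ fits the node. By Lemma~\ref{lem:track}, the node is not retired and its hint is within $4h$ of $p_t^\star$. It is therefore admitted, with $\bar p\ge p_t^\star$ and score at least $V_t^\star+\Delta_v$.

The root of the path is listed at the start, and expanding a node of the path lists the next one. This proves the first claim. The others follow because the search takes a node of largest score, and only if that score exceeds $1/T$.\qed

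\subsection{Proof of Lemma~\ref{lem:cost}}

If $v$ is not fine, then $PQ\le C\Delta_v$. A justified play then has $r_t\le V_t^\star\le\frac32PQ+\Delta_v\le C\Delta_v$.

Let $v$ be fine. Since $p_t\in[H-6h,H+7h]$, we have $|p_t-\bar p|\le11h$, so $p_t\in[P/4,2P]$. Using $Qh/P=128\gamma$,
\[
s_t\le\frac{V_t^\star}{p_t}\le q+\frac{11Qh+P\gamma}{P/4}=q+C_2\gamma,\qquad C_2=5636 .
\]
Thus $e_t:=q+C_2\gamma-s_t$ is nonnegative, and $r_t\le2Pe_t$.

The tracker was not retired before its $n$th play, so $\sum_{i\le n}(\tau-o_i)\le\gamma n+6\beta^2/\gamma+1$. Adding \eqref{eq:E1} gives
\[
\sum_{i\le n}e_i\le C(\gamma n+\beta^2/\gamma).
\]
This proves the regret bound. If $n\ge\beta^2/\gamma^2$, some play has $e_i\le C\gamma$, and that play satisfies \eqref{eq:witness}.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Let $n_v$ be the number of tree plays of $v$, so that $\Gamma=\sum_v\Delta_vn_v$. A fine node that is played has a mature parent $v'$ with $\gamma_{v'}=2\gamma_v$. Hence $P\beta^2/\gamma_v\le2\Delta_{v'}n_{v'}$. Each node has at most two children, so Lemma~\ref{lem:cost} bounds the regret of the tree plays by $C\Gamma$.

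A node is played only if it is immature or has width greater than $h$. By the last claim of Lemma~\ref{lem:track}, $n_v\le290\beta^4/\gamma_v^2$. Equivalently,
\begin{equation}\label{eq:pernode}
\Delta_vn_v\le290\beta^4P^2/\Delta_v .
\end{equation}

Fix $P$ and a resolution $\delta$, so that $\gamma=\delta/P\ge\delta$. The level $q$ is a multiple of $\gamma$ and determines $Q$. It also determines $h$, unless $h\in[P,h_0]$. Therefore
\begin{equation}\label{eq:mult}
\text{at most $CL$ nodes share a given triple $(P,\delta,q)$.}
\end{equation}
We count the played nodes with these values of $P$ and $\delta$.
\begin{itemize}
\item If $h\ge P/256$, then $q/\gamma\le2^{15}$. There are at most $CL$ such nodes.
\item Otherwise the node is determined by $q$, and its parent is fine and mature. By \eqref{eq:witness}, the parent has a play with regret at most $8C_1\delta$ whose demand is within $(2C_1+1)\gamma$ of $q$. Since $\delta\le\gamma$, there are at most $CN(8C_1\delta)$ such values of $q$.
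\end{itemize}
Multiply by \eqref{eq:pernode} and use $\sum_PP^2\le2$. This gives
\[
\Gamma(\delta)\le\min\bigl\{\delta T,\ C\Lambda N(8C_1\delta)/\delta\bigr\}.
\]
By \eqref{eq:profile}, this is at most $C\Lambda/\delta^2$. It is also at most $C\Psi_T(\Lambda N)$, as one sees by evaluating the supremum at $\min\{1,8C_1\delta\}$. Resolutions below $1/T$ contribute at most $1\le\Psi_T(\Lambda N)$ in total, and there are at most $CL$ other resolutions.\qed

\subsection{Proof of Lemma~\ref{lem:sound}}

The node $v$ is fine and mature. Let $w_v$ be the residual of its first play that satisfies \eqref{eq:witness}, and let $p$ be the price of that play. Then $|w_v|\le2+D\le3D$ and $|S(w_v)-q|\le C_1\gamma$. Comparing the price $p+r$ with the optimal revenue of that round gives
\[
S(w_v+r)\le(q+C_1\gamma)\frac p{p+r}\le(q+C_1\gamma)\frac{2P}{2P+r}\qquad(r\ge0).
\]
The ancestor with window $C_0h\le P$ has $\gamma'=C_0\gamma\ge C_1\gamma$ and level $q'\in[q,q+\gamma']$. So $w_v$ fits it, and hence all nodes above it.

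If $v$ or a child of $v$ is listed in round $t$, this ancestor was listed earlier in the round. By Lemma~\ref{lem:track}(i), its hint was within $4C_0h$ of $u_t+w_v$. Each step down changes the hint by at most six times the current window, and the windows halve. Thus $|H-u_t-w_v|\le16C_0h$.

The level of the listed node is at most $q$, and its $\bar p$ is at most $\min\{P,u_t+w_v+Ch\}$. Also $S(w_v)\le2Q$ and $Qh=128\Delta_v$. Therefore
\[
U\le\bar p\,\bigl(S(w_v)+C_1\gamma\bigr)+\Delta_v\le(u_t+w_v)S(w_v)+C\Delta_v .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:cells}}

In this proof the constants $C$ do not depend on $K$, and $K$ is chosen large compared with them.

\paragraph{Candidates.}
Consider a hand-over round. The returned node has score $U\ge PQ/4\ge K^4\Delta/4$. Its parent is mature and has window at most $256P/K^5$. Lemma~\ref{lem:sound} gives $U\le V_t^\star+C\Delta/K$, so
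\[
V_t^\star\ge K^4\Delta/8>1/T .
\]
Every expanded node has $V_t^\star\le U\le2PQ$ for its own score and class. Its class thus has $PQ\ge K^4\Delta/16$, that is, $\omega\le4/K^2$.

By Lemma~\ref{lem:opt}, the node $v^\star$ of the optimal path that is listed when the search stops has $\Delta_{v^\star}\le C\Delta/K<\Delta$. The root of that path has resolution at least $V_t^\star/128>\Delta$. At each step the resolution stays the same or halves. So the optimal path contains a candidate.

Every candidate $v$ has $\gamma=\omega^2Q$ and $h=128\omega^2P$. For large $K$, we have $Kh\le\omega P$, and Lemma~\ref{lem:sound} applies to $v$. Put $\pi=u_t+w_v$ and $s=S(w_v)$. Lemmas~\ref{lem:opt} and~\ref{lem:sound} give
\begin{equation}\label{eq:cand}
|s-q|\le C\omega^2Q,\qquad|\pi-H|+|\pi-\bar p|\le C\omega^2P,\qquad U-C\Delta\le\pi s\le V_t^\star\le U .
\end{equation}
In particular, $s\in[Q/4,2Q]$.

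\paragraph{Comparing two candidates.}
Take two candidates of the same class, possibly from different rounds. Write $(u,V,w,\pi,s)$ for the values $(u_t,V_t^\star,w_v,\pi,s)$ of the first, and use primes for the second. By \eqref{eq:cand},
\begin{equation}\label{eq:tangent}
V'\ge(u'+w)s\ge V-C\Delta+s(u'-u).
\end{equation}
Together with the symmetric inequality, this gives
\begin{equation}\label{eq:convex}
s(u'-u)-C\Delta\le V'-V\le s'(u'-u)+C\Delta .
\end{equation}

Suppose their cells have indices $(I,J)$ and $(I-m,J+m)$, with $m$ above a large constant. By \eqref{eq:cand}, $s-s'\ge m\omega Q/2$ and $V'-V\ge m\omega PQ/2$. The right inequality in \eqref{eq:convex} then gives $u'-u\ge m\omega P/8$. But \eqref{eq:convex} also gives $(s-s')(u'-u)\le C\Delta=C\omega^2PQ$. Hence $m\le C$. Each value of $I+J$ is thus shared by at most $C$ cells that are ever active, and $0\le I+J\le3/\omega$. This proves (i).

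Now suppose the two candidates activate the same cell. Then $|s-s'|\le C\omega Q$ and $|V-V'|\le C\omega PQ$. By \eqref{eq:convex}, $|u-u'|\le C\omega P$. Since $|\pi-V/s|\le C\omega^2P$, and likewise for $\pi'$, we also have $|\pi-\pi'|\le C\omega P$. Replacing $s$ by $s'$ in the last term of \eqref{eq:tangent} changes it by at most $C\Delta$. With \eqref{eq:convex}, we conclude that
\begin{equation}\label{eq:same}
|w-w'|\le C\omega P,\qquad|u'+w-\pi|\le C\omega P,\qquad(u'+w)s\ge V'-C\Delta .
\end{equation}

\paragraph{Gauges.}
Let the first candidate be the reference of a cell, with level $q$, window $h$ and residual $w$. Let the second activate that cell in round $t$. Since $Kh\le P$, the last node of the gauge exists and has resolution $K\Delta$. Since $K\ge C_0$, the residual $w$ fits all nodes of the gauge. So Lemma~\ref{lem:track} applies to their trackers, and none is retired.

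We check that the price $u_t+w$ justifies any play of this gauge in round $t$. By \eqref{eq:cand} and \eqref{eq:same}, it is within $C\omega P$ of $(P/2,P]$, so it lies in $[P/3,3P/2]$. By Lemma~\ref{lem:track}(i), it is within four windows of each hint. Finally,
\[
V_t^\star\le(u_t+w)s+C\Delta\le(u_t+w)q+K\Delta,
\]
and every node of the gauge has level at least $q$ and resolution at least $K\Delta$. This proves (ii).

Let $w_c^\circ$ be the number that Lemma~\ref{lem:track} assigns to the last node of the gauge. Then $|w_c^\circ-w|\le Kh\le\omega P$. A ready gauge has $|Z_{t,c}-u_t-w_c^\circ|\le\rho$, and $\rho\le\Delta/Q=\omega^2P$. The arm prices are therefore within $(K+C)\omega P$ of $(P/2,P]$. As $\omega\le4/K^2$, they lie in $[P/4,2P]$. This proves (iii).

For (iv), let the second candidate be the one on the optimal path. Its hint is within $4h$ of $p_t^\star$, so \eqref{eq:cand} gives $|w_t^\star-w'|\le C\omega^2P$. By \eqref{eq:same}, $|w_t^\star-w_c^\circ|\le C\omega P\le K\omega P/2$. Its level $q'\le Q$ satisfies $q'-\omega^2Q<q_t^\star\le q'$ and $I\omega Q\le q'<(I+1)\omega Q$. This gives the bounds on $q_t^\star$.\qed

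\medskip
From now on $K$ is fixed and is absorbed into $C$.

\subsection{Proof of Lemma~\ref{lem:ratchet}}

Index the plays of the arm by $i$, and let $s_i$ be the conditional mean of $o_i$. After the last play, extend the sequence by independent Bernoulli$(\underline s)$ variables, so that $m_i$ is defined for all $i$.

\paragraph{The first $n_0$ estimates.}
Let
\[
W_1=\max_{i\le n_0}\Bigl(\frac1i\Bigl|\sum_{l\le i}(o_l-s_l)\Bigr|-b(i)\Bigr)_+ .
\]
Split the indices into the ranges $(n_k/2,n_k]$, where $n_k=2^{-k}n_0$ and $k\ge0$. We have $n_kb(n_k)^2=2^{k/2}$. The maximal Azuma--Hoeffding inequality gives
\[
\Pp(W_1>y)\le\sum_{k\ge0}2\exp\bigl(-\tfrac12n_k(b(n_k)+y)^2\bigr)\le\sum_{k\ge0}2\exp\bigl(-\tfrac122^{k/2}-\tfrac12n_ky^2\bigr).
\]
Integrating, $\E W_1^2\le(4/n_0)\sum_k2^k\exp(-\frac122^{k/2})\le C\eps^2$. By \eqref{eq:ratchet},
\begin{equation}\label{eq:early}
\min\{m_1,\underline s\}-W_1\le m_i\le\min\{m_1,\ \bar s+2b(i-1)+W_1\}\qquad(2\le i\le n_0).
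\end{equation}

\paragraph{Later estimates.}
For $i\ge n_0$, put $M_i=m_{n_0}-\frac1{n_0}\sum_{l=n_0}^{i-1}(m_l-\eps-o_l)$. Then $m_i=\min_{n_0\le l\le i}M_l$. Let $i_0$ be the first $i\ge n_0$ with $m_i\le\underline s$, and let
\[
Y=\sup_{i\ge i_0}\sum_{l=i_0}^{i-1}(s_l-o_l-\eps),
\]
with $Y=0$ if there is no such $i_0$. The index $i_0$ is known before $o_{i_0}$ is drawn. So \eqref{eq:ville} with $\lambda_l=-8\eps\Ind\{l\ge i_0\}$ gives $\Pp(Y>y)\le e^{-8\eps y}$.

One step lowers $M_i$ by at most $2/n_0$. Hence $M_{i_0}=m_{i_0}\ge\min\{m_{n_0},\underline s-2/n_0\}$. For $l\ge i_0$ we have $m_l\le s_l$, so $M_i\ge M_{i_0}-Y/n_0$ for all $i\ge i_0$. The first claim follows with $W=W_1+(2+Y)/n_0$.

\paragraph{Cumulative shortfall.}
Suppose $n\ge1$, and let $n'=\min\{n,n_0\}$. The first line of \eqref{eq:ratchet} and the bound $ib(i)\le\sqrt{n_0}$ for $i\le n_0$ give
\[
\sum_{i<n'}o_i\ge(n'-1)m_{n'}-\sqrt{n_0}.
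\]
If $n>n_0$, then $m_n\le M_n$ gives
\[
\sum_{i=n_0}^{n-1}(m_i-o_i)\le\eps n+n_0(m_{n_0}-m_n).
\]
The last play contributes at most $2$. In all cases, therefore,
\begin{equation}\label{eq:short}
\sum_{i\le n}(m_i-o_i)\le2+\sqrt{n_0}+\eps n+\sum_{i\le n'}(m_i-m_n).
\end{equation}
The arm was eligible at its last play, so $m_n\ge f$. With the first claim, this gives $m_n\ge\clip_{[f,m_1]}\underline s-W$. By \eqref{eq:early},
\[
m_i-m_n\le\alpha+2b(i-1)+2W\qquad(2\le i\le n').
\]
Also $m_1-m_n\le2$. Substitute these bounds into \eqref{eq:short}, and use $\sum_{i\le n_0}b(i)\le4\sqrt{n_0}$ and $n_0\E W\le C/\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:two}}

Since $r_t\le1$, we may assume $\eps<1$. Then $\eps\le\Delta\le2$. We work on $\cE$. Rounds in which no node is returned cost at most $1$ in total.

\paragraph{Tree plays.}
By Lemma~\ref{lem:tree}, it suffices to bound $\Gamma$. Stage~1 contributes at most $\eps T+1$. Plays with $\Delta_v\le\eps$ contribute at most $\eps T$. Plays with $\Delta_v>\Delta/K$ contribute at most $C\Lambda/\Delta^2$, by summing $\Gamma(\delta)\le C\Lambda/\delta^2$ over powers of two.

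Every other tree play has $PQ<K^4\Delta$, since its round is not a hand-over round. For given $P$ and resolution $\delta$, such nodes have at most $K^4\Delta/\delta$ possible levels. By \eqref{eq:pernode} and \eqref{eq:mult}, they contribute at most $C\Lambda P^2\Delta/\delta^2$. Summing over $P$ and $\delta>\eps$, we obtain
\[
\Gamma\le C\bigl(\eps T+\Lambda/\Delta^2+\Lambda\Delta/\eps^2\bigr).
\]

\paragraph{Gauge plays.}
A gauge has at most $CL$ trackers, and Lemma~\ref{lem:cost} applies to each. A tracker other than the last is played at most $288\beta^4/\gamma^2$ times, so it costs at most $C\beta^4/\Delta$. The last has $h/\gamma=128P/Q$ and tolerance $\rho=\eps/Q\le h$. It is played at most $C\beta^4/\eps^2$ times, so it costs at most $C\beta^4(\Delta/\eps^2+1/\Delta)$. Since $1/\Delta\le\Delta/\eps^2$, one gauge costs at most $C\Lambda\Delta/\eps^2$.

By Lemma~\ref{lem:cells}(i), the number of gauges is at most $C\sum_{P,Q}\sqrt{PQ/\Delta}\le C/\sqrt\Delta$. Their total cost is at most $C\Lambda\sqrt\Delta/\eps^2$.

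\paragraph{Grid rounds.}
The type of a round is decided before its noise is drawn. We may therefore use one i.i.d.\ noise sequence in grid rounds and an independent one in all other rounds. Let $\mathcal G$ be generated by the second sequence and the trackers' randomization.

Grid outcomes affect only the arm estimates. So $\mathcal G$ determines $\cE$, the grid rounds, the active cells, and all $Z_{t,c}$ and $w_c^\circ$. We condition on a realization of $\mathcal G$ in $\cE$. The grid noises remain i.i.d.\ with survival function $S$.

In a cell $c$, put $w_j=w_c^\circ+j\rho$. By Lemma~\ref{lem:cells}(iii), the residual of arm $j$ always lies in $[w_{j-1},w_{j+1}]$. Lemma~\ref{lem:ratchet} thus applies with $\underline s=S(w_{j+1})$ and $\bar s=S(w_{j-1})$; the condition $0\le f\le m_1\le2$ holds because $\omega\le4/K^2$. The corresponding quantities $\alpha_j$ telescope:
\begin{equation}\label{eq:tele}
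\sum_j\alpha_j\le2(m_1-f)=6\omega Q .
\end{equation}

Let $\widehat V_t$ be the largest value of price times estimate among the eligible arms of the active cells. Set $\widehat V_t=0$ if there is no such arm. Take the cell from Lemma~\ref{lem:cells}(iv), and the integer $j$ with $w_{j+1}\le w_t^\star<w_{j+2}$. This is an arm, because $|j|\rho\le K\omega P/2+2\rho\le K\omega P$. It is determined by $\mathcal G$.

The price of this arm lies in $[p_t^\star-3\rho,2]$. With $W$ from Lemma~\ref{lem:ratchet}, its estimate is at least $q_t^\star-W$, so it is eligible if $W\le\omega Q$. Since $\rho q_t^\star\le\eps$ and $V_t^\star\le2PQ$,
\[
(V_t^\star-\widehat V_t)_+\le3\eps+2W+2PQ\,\Ind\{W>\omega Q\}.
\]
By Markov's inequality for $W^2$, the last term has mean at most $CP^2\eps^2/\Delta\le C\eps$. Hence
\begin{equation}\label{eq:under}
\E\bigl[(V_t^\star-\widehat V_t)_+\mid\mathcal G\bigr]\le C\eps .
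\end{equation}

If no arm is played, then $r_t=(V_t^\star-\widehat V_t)_+$. Otherwise, let the played arm have estimate $m$ and class $(P,Q)$. Then $0\le r_t=V_t^\star-\widehat V_t+p_t(m-s_t)$. Multiplying by $2P/p_t\in[1,8]$ gives
\[
r_t\le8(V_t^\star-\widehat V_t)_++2P(m-s_t).
\]
In expectation, $s_t$ may be replaced by $o_t$.

A cell has at most $C\omega PQ/\eps$ arms, because $\omega PQ\ge\Delta\ge\eps$. Sum over rounds, and use \eqref{eq:under}, Lemma~\ref{lem:ratchet}, \eqref{eq:tele} and Lemma~\ref{lem:cells}(i). The conditional expected regret of the grid rounds is at most
\[
C\eps T+C\sum_{\text{cells}}\frac{\omega PQ}{\eps^2}\le C\eps T+\frac C{\eps^2}\sum_{P,Q}PQ\le C\eps T+\frac C{\eps^2}.
\]

\paragraph{Total.}
With $\Delta\asymp\eps^{4/5}$, the three parts add up to at most $C(\eps T+\eps^{-2}+\Lambda\eps^{-8/5})$. By the definition of $\eps$, both $\eps^{-2}$ and $\Lambda\eps^{-8/5}$ are at most $\eps T$.\qed

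\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The complement of $\cE$ contributes at most $2/T$. Let $\Phi=CL\Psi_T(\Lambda N)\ge1$ be the deterministic bound on $\Gamma$ from Lemma~\ref{lem:tree}.

If $\Phi\le\eps T$, then Stage~2 never starts on $\cE$, and Lemmas~\ref{lem:opt} and~\ref{lem:tree} give $R_T\le C\Phi$. If $\Phi>\eps T$, Lemma~\ref{lem:two} gives $R_T\le C\eps T$. In both cases,
\[
R_T\le C\min\{\Phi,\eps T\}.
\]
Substituting the definition of $\eps$ and $\Lambda\le Cd^2L^3$ gives \eqref{eq:adaptive} and \eqref{eq:worst}.\qed

\subsection{Proof of Corollary~\ref{cor}}

For $X>0$, a weighted geometric mean gives $\min\{\delta T,X\delta^{-1-\nu}\}\le X^{\frac1{2+\nu}}T^{\frac{1+\nu}{2+\nu}}$. This proves (i). In (ii), $S$ takes at most $k+1$ values, so $N\le k+1$.

For (iii), first let $\delta\le\kappa/2$. A $\delta$-optimal price is then at least $\kappa/2$ and has positive demand. Raise its residual to the nearest support point at or above it. The demand is unchanged, and the price stays $\delta$-optimal. Consider two such support points $w\le w'\le w+\delta$, where $w'$ is $\delta$-optimal in round $t$ at price $p'$. Then
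\[
(p'-\delta)S(w)\le V_t^\star\le p'S(w')+\delta,
\]
so $0\le S(w)-S(w')\le4\delta/\kappa$. Hence $N(\delta)\le(5/\kappa)M\delta^{-\nu}$. For $\delta>\kappa/2$, the same bound follows from \eqref{eq:profile}. Now apply (i).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $\delta>1/80$, the quantity $\min\{\delta T,N(\delta)/\delta\}$ is at most $6400$, and at $\delta=1/80$ it is at least $1/80$. It therefore suffices to prove the bound $\min\{\delta T,N(\delta)/\delta\}/C$ for each fixed $\delta\le1/80$.

\paragraph{Instances.}
Put $\eta=4\delta$ and $k=\min\{N(\delta)+1,\lfloor1/(10\eta)\rfloor\}$. Then $k\ge2$ and $N(\delta)/160\le k\le2N(\delta)$. Valuations take the values $v_0=0.35$ and $v_j=\frac12+j\eta\le0.6$ for $1\le j\le k$.

Under the base law, the demand at $v_j$ is $0.4/v_j\in[2/3,0.8]$ for $j\ge1$. Consecutive demands differ by at least $\eta$. For $1\le i\le k$, we may therefore define law $i$ by raising the demand at $v_i$ by $\eta$. This changes the feedback only for prices in $(v_{i-1},v_i]$. Under law $i$, every price outside this interval has regret at least $\eta v_i\ge2\delta$.

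Each law is an instance of our model, with $x_t$ the first coordinate vector, $\langle x_t,\theta^\star\rangle=\E y_t$ and $B=B_x=B_\theta=1$. For $d=1$ it also satisfies all assumptions of \citet{xw26}, with noise bound $1/4$ and buffer $0.1$.

\paragraph{Profile.}
For $\delta'\le\delta$, law $i$ has only one $\delta'$-optimal demand level. For $\delta'>\delta$, its demand levels other than $0$ and $1$ lie in an interval of length $3k\eta\le24\delta N(\delta)$. By \eqref{eq:profile}, this is at most $48\delta'N(\delta')$. So its profile at $\delta'$ is at most $3+48N(\delta')\le51N(\delta')$.

\paragraph{Regret.}
Let $T'=\min\{T,\lfloor k/(64\eta^2)\rfloor\}\ge1$, and let $n_i$ count the prices in $(v_{i-1},v_i]$ during the first $T'$ rounds. Under law $i$, the demand on this interval lies in $[2/3,0.85]$. Each such price thus contributes at most $8\eta^2$ to the Kullback--Leibler divergence from the base law to law $i$.

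The chain rule and Pinsker's inequality give $\E_in_i\le\E_0n_i+2\eta T'\sqrt{\E_0n_i}$, where $\E_0$ refers to the base law. Since $\sum_i n_i\le T'$, averaging over $i$ yields
\[
\frac1k\sum_{i=1}^k\E_in_i\le\frac{T'}k+2\eta T'\sqrt{\frac{T'}k}\le\frac34T'.
\]
Some law $i$ therefore has
\[
R_T\ge\frac{\delta T'}2\ge\frac1C\min\{\delta T,\ N(\delta)/\delta\}.
\]
This proves the theorem.\qed

\end{document}
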